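# Common fixed points of amenable semigroups of relatively nonexpansive mappings: counterexamples and a growth criterion in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We show that an amenable semigroup of continuous relatively nonexpansive self-mappings of the unit ball of $\ell^2$ need not have a common fixed point, even when it is cancellative and finitely generated. We then determine which finitely generated solvable groups contain a counterexample. If such a group has polynomial growth, every representation of each of its subsemigroups by quasi-nonexpansive mappings on a bounded closed convex subset of a Hilbert space has a common fixed point. Otherwise some amenable subsemigroup has a representation by continuous relatively nonexpansive mappings on the ball with no finite orbit. With finite orbits in place of common fixed points, the same criterion holds for all finitely generated elementary amenable groups. We give applications to semigroups of affine maps and to the shrinking projection method.

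**KEYWORDS:** Relatively nonexpansive mapping; Amenable semigroup; Common fixed point; Polynomial growth; Shrinking projection method.

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Let $T$ be a self-mapping of a nonempty closed convex set $C\subset E$. We write $F(T)$ for its fixed point set, and $\hat F(T)$ for the set of weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$. Following [14], $T$ is *relatively nonexpansive* if

(R1) $F(T)\ne\emptyset$;

(R2) $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in C$;

(R3) $\hat F(T)=F(T)$.

In a Hilbert space $\phi(x,y)=\|x-y\|^2$, and a mapping satisfying (R1) and (R2) is called *quasi-nonexpansive*.

In 1969, Takahashi [19] proved that a left amenable semigroup of nonexpansive self-mappings of a compact convex set has a common fixed point. Lim [13] obtained this conclusion for left reversible semigroups on weakly compact convex sets with normal structure. Amenability also yields common fixed points for generalized hybrid actions with a bounded orbit, by Lau and Zhang [12] in Hilbert spaces and by Muoi and Wong [16] for Bregman distances. Recently, Wiśnicki [21] characterized left amenability by the fixed point property for nonexpansive, jointly weak\* continuous actions on weak\* compact convex sets.

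In 2010, Plubtieng and Thammathiwat [17] proved strong convergence of a shrinking projection method for a countable family of relatively nonexpansive mappings, coupled with an equilibrium problem and a variational inequality. They assume that a common solution exists. In [17, Remark 3.3] they propose studying the case where the family is an abelian or amenable semigroup. Iterations for semigroups of relatively nonexpansive mappings, based on asymptotically invariant means, were later studied by Kim [11].

That proposal raises a question which comes before convergence, and which we have not seen treated.

**Question.** Must an amenable semigroup of relatively nonexpansive self-mappings of a bounded closed convex set have a common fixed point?

Each member has a fixed point by definition. In a Hilbert space the commutative case follows from a classical nearest point argument; compare [5, 8]. Nevertheless, the answer is negative in $\ell^2$, even for continuous mappings. We prove the following.

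* Suppose that a countable semigroup has a character which omits the value $1$, and acts on a countable set so that each element has exactly one fixed point. Then the action extends to one by continuous relatively nonexpansive mappings on the unit ball of $\ell^2$, with no new fixed points (Theorem 3.1). This is in the spirit of Bessaga's converse to the contraction principle [2].
* In Hilbert spaces, the answer is affirmative for all amenable subsemigroups of a finitely generated solvable group $G$ if and only if $G$ is virtually nilpotent, that is, has polynomial growth. For finitely generated elementary amenable $G$, the same is true with finite orbits in place of fixed points (Theorem 3.3).
* There is a finitely generated cancellative amenable counterexample (Theorem 4.2).

For example, the answer in Hilbert spaces is affirmative for the group of maps $x\mapsto 2^kx+b$, where $k\in\mathbb Z$ and $b\in\mathbb Z[1/2]$. It is negative for the amenable subsemigroup given by $k\ge1$.

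Section 2 collects the lemmas. Section 3 contains the main theorems. In Section 4 we treat affine semigroups and the shrinking projection method, and we show that amenability does suffice for strongly relatively nonexpansive mappings on bounded closed convex subsets of uniformly convex smooth spaces.

## 2. Preliminaries

All semigroups are discrete. A *representation* of a semigroup $S$ on $C$ is a family $\{T_s\}_{s\in S}$ of self-mappings of $C$ with $T_{st}=T_sT_t$. For $\Lambda\subset S$ we put $F(\Lambda)=\bigcap_{s\in\Lambda}F(T_s)$. The *orbit* of $y$ is $\{T_sy:s\in S\}$.

A representation is *admissible* if $C$ is a nonempty bounded closed convex subset of a Hilbert space and every $T_s$ is quasi-nonexpansive. We say that $S$ has *property* (F) if every admissible representation has a common fixed point. No continuity is required here.

The semigroup $S$ is *left reversible* if $sS\cap tS\ne\emptyset$ for all $s,t\in S$. It is *left amenable* if $\ell^\infty(S)$ has a left invariant mean, and *amenable* if it also has a right invariant mean [4].

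The *elementary amenable* groups form the smallest class which contains the finite groups and the abelian groups and is closed under extensions and directed unions [3]. They and their subgroups are amenable, and they include all solvable groups. Finitely generated virtually nilpotent groups have polynomial growth [22]. All other finitely generated elementary amenable groups have exponential growth [3].

**Lemma 2.1.** (cf. [5, 8]) *Let $T$ be a quasi-nonexpansive self-mapping of a closed convex subset $C$ of a Hilbert space. Then $F(T)$ is closed and convex, and it meets every nonempty closed convex set $K\subset C$ with $TK\subset K$.*

*Proof.* The first assertion is in [5]. Take $p\in F(T)$ and let $q$ be the point of $K$ nearest to $p$. Since $Tq\in K$ and $\|Tq-p\|\le\|q-p\|$, we have $Tq=q$. □

**Lemma 2.2.** *If every finitely generated subsemigroup of $S$ has* (F)*, then so does $S$. Every commutative semigroup has* (F).

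*Proof.* The sets $F(T_s)$ are weakly compact, so it suffices that any finitely many of them meet. This gives the first assertion. If $S$ is commutative, then $F(\{s_1,\dots,s_{n-1}\})$ is invariant under $T_{s_n}$, and Lemma 2.1 applies inductively. □

**Lemma 2.3.** *Let $\pi$ be a homomorphism of a left reversible semigroup $S$ onto a group $Q$, and suppose that $\Lambda=\pi^{-1}(1)$ has* (F)*. If $Q$ has* (F)*, then so does $S$. If $Q$ is finite, then every admissible representation of $S$ has a finite orbit.*

*Proof.* Let $x\in F(\Lambda)$ and $\pi(s)=\pi(t)$. Choose $u,v\in S$ with $su=tv$, so that $\pi(u)=\pi(v)$. Choose $w\in S$ with $\pi(w)=\pi(u)^{-1}$. Then $uw,vw\in\Lambda$, and
$$T_sx=T_{suw}x=T_{tvw}x=T_tx .$$
In particular $T_\lambda T_sx=T_sx$ for $\lambda\in\Lambda$. Thus $F(\Lambda)$ is invariant, and $S$ acts on it through $Q$. The resulting representation of $Q$ is admissible by Lemma 2.1. Both assertions follow. □

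**Lemma 2.4.** *Let $S$ be a subsemigroup of an amenable group $G$. Suppose that for each finite set $\Phi\subset G$ there is $u\in G$ with $\Phi u\cup u\Phi\subset S$. Then $S$ is amenable.*

*Proof.* Right translates of left Følner sets are left Følner sets. Hence $G$ has a left Følner net contained in $S$. A weak\* cluster point of the averages over these sets is a left invariant mean on $\ell^\infty(S)$. The other side is symmetric. □

**Lemma 2.5.** [6] *The unit sphere $U$ of an infinite-dimensional normed space $W$ is a retract of the closed unit ball. Hence there is a continuous map $\varrho:W\to U$ with $\varrho(w)=w/\|w\|$ for $\|w\|\ge1$.*

We say that a group $\Gamma$ is *of affine type* if it has a homomorphism $\deg$ onto $\mathbb Z$ and an action on a set such that every element of positive degree has exactly one fixed point, and these points are not all equal. We obtain the next lemma by following the growth arguments of Milnor [15], Wolf [22] and Chou [3].

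**Lemma 2.6.** *A finitely generated elementary amenable group $G$ with no subgroup of affine type is virtually nilpotent.*

*Proof.* Call a group *restrained* if $\langle t^kat^{-k}:k\in\mathbb Z\rangle$ is finitely generated for all its elements $a,t$. This property passes to subgroups and quotients.

***Step 1.*** Show that $G$ is restrained.

Put $a_k=t^kat^{-k}$, and suppose that $N=\langle a_k:k\in\mathbb Z\rangle$ is not finitely generated. Then $N$ has infinite index in $\Gamma=\langle a,t\rangle$. Thus $\Gamma=N\rtimes\langle t\rangle$ with $t$ of infinite order.

If $a$ belonged to both $\langle a_1,\dots,a_n\rangle$ and $\langle a_{-n},\dots,a_{-1}\rangle$, then $a_1,\dots,a_n$ would generate $N$. Replacing $t$ by $t^{-1}$ if necessary, we may therefore assume that $a\notin N_1$, where $N_j=\langle a_k:k\ge j\rangle$. Put $\deg(nt^k)=k$ for $n\in N$.

Let $X$ be the set of sequences $c=(c_j)_{j\in\mathbb Z}$ of cosets $c_j\in N/N_j$ with $c_{j+1}\subset c_j$. Since $N=\bigcup_jN_j$, two distinct sequences agree up to a largest index $j$. Define their distance to be $2^{-j}$. Then $X$ is a complete metric space.

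Let $N$ act by left multiplication and put $(tc)_j=tc_{j-1}t^{-1}$. This defines an action of $\Gamma$ in which $g$ multiplies distances by $2^{-\deg g}$. Each element of positive degree therefore has exactly one fixed point. The fixed points $(N_j)$ of $t$ and $(aN_j)$ of $ata^{-1}$ differ. So $\Gamma$ is of affine type, a contradiction.

***Step 2.*** Show that $G$ is virtually polycyclic.

Let $K$ be finitely generated and restrained, and let $K/N$ be virtually polycyclic. We claim that $N$ is finitely generated. Descending a subnormal series, we may assume that $K/N$ is finite or infinite cyclic. The finite case is standard. In the other case $K=\langle t,b_1,\dots,b_n\rangle$ with $b_i\in N$, and $N$ is generated by the elements $t^kb_it^{-k}$. The claim follows.

Let $\mathcal C$ be the class of groups whose finitely generated restrained subgroups are all virtually polycyclic. It contains the finite groups and the abelian groups, and it is closed under directed unions.

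Suppose that $M$ and $\Gamma/M$ lie in $\mathcal C$, and let $K\le\Gamma$ be finitely generated and restrained. Then $K/(K\cap M)$ is virtually polycyclic. By the claim $K\cap M$ is finitely generated, so it too is virtually polycyclic, and hence so is $K$. Thus $\mathcal C$ is closed under extensions, and $G\in\mathcal C$.

***Step 3.*** Show that every subgroup $K$ of $G$ is virtually nilpotent.

We use induction on the Hirsch length. If $K$ is infinite, it has a finite index subgroup $N\rtimes\langle t\rangle$ with $t$ of infinite order. By induction $N$ is virtually nilpotent. Passing to a characteristic subgroup of finite index, we may assume that $N$ is nilpotent.

Suppose that conjugation by $t$ has an eigenvalue $\lambda$ on $\operatorname{Hom}(N,\mathbb C)$ which is not a root of unity. Choose $\psi\ne0$ with $\psi(tnt^{-1})=\lambda\psi(n)$. The action $nt^k\cdot z=\psi(n)+\lambda^kz$ on $\mathbb C$ shows that $N\rtimes\langle t\rangle$ is of affine type, a contradiction.

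So all eigenvalues are roots of unity, and some power $t^k$, $k\ge1$, acts unipotently on $N/[N,N]$. It then acts unipotently on all lower central factors of $N$, since these are quotients of tensor powers of $N/[N,N]$. Hence $N\rtimes\langle t^k\rangle$ is nilpotent. □

## 3. Main results

In this section $B$ is the closed unit ball of a real separable infinite-dimensional Hilbert space, and $\mathbb T$ is the circle group.

**Theorem 3.1.** *Let $S$ be a countable semigroup with a homomorphism $\chi:S\to\mathbb T$ such that $\chi(s)\ne1$ for all $s$. Suppose that $S$ acts on a countable set $X$ and that each $s\in S$ has exactly one fixed point $p_s\in X$. Then there are an orthonormal family $\{e_x\}_{x\in X}\subset B$ and a representation of $S$ on $B$ by continuous relatively nonexpansive mappings such that*
$$T_se_x=e_{sx},\qquad F(T_s)=\{e_{p_s}\}\qquad(s\in S,\ x\in X).$$
*If $S$ acts on $X$ by injections and the points $p_s$ are not all equal, then this representation has no finite orbit.*

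A linear extension of the action would fix the origin. We instead let $S$ act on probability vectors having an extra state $o$, whose mass is carried by each $s$ to a state near $e_{p_s}$. A further coordinate, rotated by $\chi$, will give (R3).

*Proof.* Adjoin a new identity $o$ to $S$. Then $S$ acts on the disjoint union $Z=X\sqcup S\sqcup\{o\}$, by left multiplication on the last two parts. Let $\Delta\subset\ell^1(Z)$ be the set of probability vectors, with the norm topology. Write $\delta_v$ for the point mass at $v$, and $s\mu$ for the image of $\mu\in\Delta$ under $s$.

The function $g(t)=t-t^2/36$ is increasing and concave on $[0,1]$. For $x\in X$ and $\mu\in\Delta$ put
$$\tau_x(\mu)=\mu(\{u\in S:p_u=x\}),\qquad a_x(\mu)=\mu(x)+g(\tau_x(\mu)),$$
$$D_x(\mu)=2-2\mu(x)-2g\big(\tau_x(\mu)+\mu(o)\big).$$
Each $D_x$ is convex, $a_x\ge0$, and $\sum_xa_x\le1$. Since $\tau_x(\mu)+\mu(o)\le1-\mu(x)$, we have
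$$\tfrac1{18}(1-\mu(x))^2\le D_x(\mu)\le2-2a_x(\mu). \tag{1}$$
The element $s$ fixes $p_s$ and sends $o$ to $s$. Also, $p_u=p_s$ implies $p_{su}=p_s$. Hence $(s\mu)(p_s)\ge\mu(p_s)$ and $\tau_{p_s}(s\mu)\ge\tau_{p_s}(\mu)+\mu(o)$, so that
$$2-2a_{p_s}(s\mu)\le D_{p_s}(\mu). \tag{2}$$

Let $W$ be complex $\ell^2$, regarded as a real space, and let $U$ be its unit sphere. We take $B$ to be the unit ball of $\ell^2(X)\oplus\ell^2(Z)\oplus W$, and write $w(y)$ for the third component of $y$. Put
$$a(\mu)=(a_x(\mu))_{x\in X},\qquad h(\mu)=\sqrt{(1-\|a(\mu)\|_2^2)/2},$$
$$\Psi(\mu,z)=\big(a(\mu),\ h(\mu)\sqrt\mu,\ h(\mu)z\big)\qquad(\mu\in\Delta,\ z\in U).$$
The map $\Psi$ takes values in the unit sphere. It is continuous, because $a$ is Lipschitz and
$$\|\sqrt\mu-\sqrt\nu\|_2^2\le\|\mu-\nu\|_1\le2\|\sqrt\mu-\sqrt\nu\|_2 .$$

Let $Y$ be the range of $\Psi$. Put $e_x=(\delta_x,0,0)$, which equals $\Psi(\delta_x,z)$ for every $z$. Put $V=\{e_x:x\in X\}$ and $r(y)=\operatorname{dist}(y,V)$. We have
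$$\|\Psi(\mu,z)-e_x\|^2=2-2a_x(\mu). \tag{3}$$
Since $\|a(\mu)\|_2^2\le\sup_xa_x(\mu)$, this gives $r(\Psi(\mu,z))^2\le4h(\mu)^2$. In other words,
$$\|w(y)\|\ge r(y)/2\qquad(y\in Y). \tag{4}$$

***Step 1.*** Show that $Y$ is closed and that $m(\Psi(\mu,z))=\mu$ defines a continuous map $m:Y\to\Delta$.

Suppose that $\Psi(\mu_n,z_n)\to y$. If $y=e_x$, then $\mu_n\to\delta_x$ by (1) and (3). If $y\notin V$, then $h(\mu_n)\to\|w(y)\|$, which is positive by (4), so $\sqrt{\mu_n}$ and $z_n$ converge.

In both cases $\mu_n$ converges to some $\mu\in\Delta$, and $y=\Psi(\mu,z)$ for some $z$. Interlacing two such sequences shows that $\mu$ depends only on $y$. This proves the assertion.

***Step 2.*** Show that $m$ has a continuous extension $m:B\to\Delta$ satisfying
$$D_x(m(y))\le\|y-e_x\|^2\qquad(y\in B,\ x\in X). \tag{5}$$

On $Y$, (5) follows from (1) and (3). Fix $y\in B\setminus Y$, and write $d=\operatorname{dist}(y,Y)$, $r=r(y)$ and $r_x=\|y-e_x\|$. Then $0<d\le r\le r_x\le2$. We first find $\zeta\in\Delta$ with
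$$D_x(\zeta)\le r_x^2-\tfrac12rr_x\qquad(x\in X). \tag{6}$$

If $r\ge1/3$, take $\zeta=\delta_o$. Then $D_x(\zeta)=1/18\le r_x^2/2$, which gives (6).

If $r<1/3$, then $r=r_{x_0}$ for a unique $x_0$. Take $\zeta=(1-3r)\delta_{x_0}+3r\delta_o$. Then $D_{x_0}(\zeta)=r^2/2$, while for $x\ne x_0$,
$$D_x(\zeta)=2-6r+\tfrac12r^2\le2-4r\le(\sqrt2-r)^2-r\le r_x^2-\tfrac12rr_x .$$
So (6) holds in this case too.

Next choose $y'\in Y$ with $\|y-y'\|\le2d$. Then
$$D_x(m(y'))\le(r_x+2d)^2\le r_x^2+8dr_x .$$
Put
$$\theta=\min\{1,20d/r\},\qquad\mu_y=(1-\theta)m(y')+\theta\zeta .$$
If $\theta<1$, convexity gives $D_x(\mu_y)\le r_x^2+8dr_x-10dr_x$. If $\theta=1$, we use (6) directly. In either case
$$D_x(\mu_y)\le r_x^2-d^2/2\qquad(x\in X).$$
The margin does not depend on $x$. Since $v\mapsto\|v-e_x\|^2$ is $4$-Lipschitz on $B$, we obtain
$$D_x(\mu_y)\le\|v-e_x\|^2\qquad(x\in X,\ v\in O_y), \tag{7}$$
where $O_y=\{v\in B:\|v-y\|<d^2/8\}$. As $d^2/8\le d/4$, the set $O_y$ misses $Y$.

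Choose a locally finite partition of unity $\{\varphi_y\}$ on $B\setminus Y$ subordinate to $\{O_y\}$, and define
$$m(v)=\sum_y\varphi_y(v)\mu_y\qquad(v\in B\setminus Y).$$
Then $m$ is continuous off $Y$, and (5) follows from (7) and convexity.

It remains to check continuity at $v_0\in Y$. For $v_0\in V$ it follows from (1) and (5). Let $v_0\notin V$. As $y\to v_0$ in $B\setminus Y$, we have $y'\to v_0$ and $\theta\to0$, so $\mu_y\to m(v_0)$. Moreover, $v\in O_y$ implies $\|y-v\|\le\frac14\|y-v_0\|$, and hence $\|y-v_0\|\le\frac43\|v-v_0\|$. Together with Step 1, this gives $m(v)\to m(v_0)$ as $v\to v_0$.

***Step 3.*** Define the representation and show that its mappings are continuous.

With $\varrho$ as in Lemma 2.5, put $z(y)=\varrho\big(4w(y)/r(y)\big)$ for $y\in B\setminus V$. For $y\in V$ choose $z(y)\in U$ arbitrarily. Then
$$z(y)=w(y)/\|w(y)\|\quad\text{whenever }\|w(y)\|\ge r(y)/4>0. \tag{8}$$
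Define
$$T_sy=\Psi\big(s\,m(y),\ \chi(s)z(y)\big)\qquad(s\in S,\ y\in B).$$

We have $T_s\Psi(\mu,z)=\Psi(s\mu,\chi(s)z)$ for all $\mu$ and $z$. If $\Psi(\mu,z)\notin V$, this follows from (4) and (8). If $\Psi(\mu,z)=e_x$, then $\mu=\delta_x$ and both sides equal $e_{sx}$. Hence $T_sT_t=T_{st}$ on $B$, and $T_se_x=e_{sx}$.

Clearly $T_s$ is continuous off $V$. By (3), (1) and (5),
$$\|T_sy-e_{sx}\|^2\le2\big(1-m(y)(x)\big)\le9\|y-e_x\|\qquad(y\in B,\ x\in X). \tag{9}$$
So $T_s$ is also continuous at the points of $V$.

***Step 4.*** Show that $\|T_sy_n-y_n\|\to0$ implies $y_n\to e_{p_s}$.

Suppose that $r(y_n)\ge c>0$ along a subsequence. The points $T_sy_n$ satisfy (4), and $w$ and $r$ are $1$-Lipschitz. Hence $\|w(y_n)\|\ge r(y_n)/4\ge c/4$ for large $n$ in this subsequence. By (8),
$$w(y_n)=\|w(y_n)\|\,z(y_n),\qquad w(T_sy_n)=\|w(T_sy_n)\|\,\chi(s)z(y_n).$$
The difference of these vectors tends to $0$, and so does the difference of their norms. Thus $\|w(y_n)\|\,|1-\chi(s)|\to0$, a contradiction.

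Therefore $\|y_n-e_{x_n}\|\to0$ for some $x_n\in X$. By (9), $\|T_sy_n-e_{sx_n}\|\to0$, so $\|e_{sx_n}-e_{x_n}\|\to0$. For large $n$ this forces $sx_n=x_n$, that is, $x_n=p_s$.

***Step 5.*** Show that $T_s$ is relatively nonexpansive.

Step 4 gives $\hat F(T_s)=F(T_s)=\{e_{p_s}\}$. By (3), (2) and (5),
$$\|T_sy-e_{p_s}\|^2=2-2a_{p_s}(s\,m(y))\le D_{p_s}(m(y))\le\|y-e_{p_s}\|^2 .$$

***Step 6.*** Show that there is no finite orbit under the additional hypotheses.

Suppose that $O$ is a finite orbit. Each $T_s$ has a periodic point in $O$. This point is fixed by some $T_{s^k}$, and $p_{s^k}=p_s$, so it equals $e_{p_s}$. Thus $O$ contains every $e_{p_s}$.

For $s,t\in S$, the points $s^kp_t$ therefore lie in a finite set. By injectivity $s^kp_t=p_t$ for some $k\ge1$. Hence $p_t=p_s$ for all $s,t$, a contradiction. □

We turn to the positive result.

**Theorem 3.2.**

(i) *Every solvable group, and every subsemigroup of a nilpotent group, has property* (F).

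(ii) *Let $S$ be a subsemigroup of a virtually nilpotent group $G$. Then every admissible representation of $S$ has a finite orbit. If $G$ is also solvable, then $S$ has property* (F).

*Proof.* ***Step 1.*** Show that solvable groups have (F).

Groups are left reversible. Apply Lemmas 2.2 and 2.3 to the map $G\to G/[G,G]$, and use induction on the derived length.

***Step 2.*** Show that a subsemigroup $S$ of a virtually nilpotent group is left reversible.

If $sS\cap tS=\emptyset$, cancellation shows that the $2^n$ words of length $n$ in $s,t$ are distinct. This contradicts the polynomial growth of the group $\langle s,t\rangle$.

***Step 3.*** Show that a subsemigroup $S$ of a nilpotent group $G$ has (F).

We use induction on the class $c$ of $G$. The case $c\le1$ is Lemma 2.2. Let $c\ge2$. By the same lemma we may assume that $S$ is generated by $s_1,\dots,s_k$. Put
$$N=\langle s_1s_2\cdots s_k\rangle[G,G],$$
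and let $\pi:G\to G/N$ be the quotient map. The elements $\pi(s_i)$ commute and have product $1$. Hence $\pi(S)$ is an abelian group.

Let $\gamma_j$ denote the terms of the lower central series. The group $N/\gamma_3(G)$ is generated by a central subgroup and one further element, so it is abelian. It follows that $\gamma_j(N)\subset\gamma_{j+1}(G)$ for $j\ge2$, so $N$ has class at most $c-1$. By induction $S\cap N$ has (F). By Step 2 and Lemma 2.3, so does $S$.

***Step 4.*** Show that (ii) holds.

Let $N$ be a nilpotent normal subgroup of finite index in $G$. The image of $S$ in $G/N$ is a finite group, and it is solvable if $G$ is. The semigroup $S\cap N$ has (F) by Step 3. Now apply Lemma 2.3 with Steps 1 and 2. □

Combining the two theorems gives the growth criterion.

**Theorem 3.3.** *Let $G$ be a finitely generated elementary amenable group. The following are equivalent.*

(a) *$G$ is virtually nilpotent, that is, $G$ has polynomial growth.*

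(b) *Every admissible representation of every subsemigroup of $G$ has a finite orbit.*

(c) *Every representation of every amenable subsemigroup of $G$ by continuous relatively nonexpansive mappings on $B$ has a finite orbit.*

*If $G$ is solvable, the equivalence also holds with "common fixed point" in place of "finite orbit".*

*Proof.* In both versions, (a) implies (b) by Theorem 3.2, and (b) clearly implies (c).

Suppose that (a) fails. By Lemma 2.6, $G$ has a subgroup $\Gamma$ of affine type. Put $S=\{s\in\Gamma:\deg s>0\}$. If $\deg t=1$ and $\Phi\subset\Gamma$ is finite, then $\Phi t^n\cup t^n\Phi\subset S$ for large $n$. So $S$ is amenable by Lemma 2.4.

The set $X=\{p_s:s\in S\}$ of fixed points is countable and has more than one element. It is $\Gamma$-invariant, because $gp_s=p_{gsg^{-1}}$. Theorem 3.1, with $\chi(s)=e^{i\deg s}$, gives a representation of $S$ with no finite orbit. Thus both versions of (c) fail. □

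**Remark 3.4.** The counterexamples also exist in $L^p[0,1]$ for $1<p<\infty$. That space contains an isometric copy of $\ell^2$, and on this copy $\phi(x,y)=\|x-y\|^2$.

**Remark 3.5.** We do not know whether every finite group has property (F). By Lemma 2.3, an affirmative answer would remove the word "solvable" from the last sentence of Theorem 3.3.

## 4. Applications

### 4.1. Semigroups of affine maps

For affine semigroups without translations, property (F) can be decided completely.

**Theorem 4.1.** *Let $S$ be a countable semigroup of maps $x\mapsto ax+b$ over a field, all with $a\notin\{0,1\}$. Then $S$ has* (F) *if and only if it is commutative. If it is not commutative, it has a representation on $B$ by continuous relatively nonexpansive mappings with no finite orbit.*

*Proof.* By Lemma 2.2 we need only consider noncommutative $S$. Let $X$ be the countable field generated by the coefficients. Each element of $S$ is injective on $X$ and has exactly one fixed point there. These points are not all equal, since affine maps with a common fixed point commute.

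The multipliers $a$ generate a countable abelian group $M$. None of them has finite order, because $S$ contains no map with multiplier $1$. The quotient of $M$ by its torsion subgroup embeds in $\mathbb T$, since $\mathbb T$ contains an infinite-dimensional rational vector space. This provides $\chi$, and Theorem 3.1 applies. □

Together with Lemma 2.4 and Theorem 3.2(i), this proves the statements about $x\mapsto2^kx+b$ in the Introduction. The next example lies in a characteristic $2$ version of Baumslag's metabelian group [1].

**Theorem 4.2.** *There is a finitely generated cancellative amenable semigroup which has a representation on $B$ by continuous relatively nonexpansive mappings with no finite orbit.*

*Proof.* In the field $\mathbb F_2(\xi)$ put
$$R=\mathbb F_2[\xi,\xi^{-1},(1+\xi)^{-1}],\qquad\alpha=\xi(1+\xi),\qquad\beta=\xi^{-1}(1+\xi)^{-2}.$$
Write $(a,b)$ for the map $x\mapsto ax+b$. Let $G$ be the metabelian group of all $(\alpha^i\beta^j,b)$ with $i,j\in\mathbb Z$ and $b\in R$. Let $P$ be the space of polynomials of degree at most $2$. Let $S$ be generated by the sixteen maps $(\alpha,b)$ and $(\beta,b)$ with $b\in P$.

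Since $\alpha^i\beta^j=\xi^{i-j}(1+\xi)^{i-2j}$, no element of $S$ has multiplier $1$. Also $(\alpha,0)$ and $(\alpha,1)$ do not commute. By Theorem 4.1, it remains to prove that $S$ is amenable.

For $D=(d_0,d_1,d_\infty)\in\mathbb Z^3$ put $|D|=d_0+d_1+d_\infty$. Let $\mathcal L(D)$ consist of the elements of $R$ whose pole orders at $0,1,\infty$ are at most $d_0,d_1,d_\infty$, where a zero counts as a pole of negative order. These are the elements $\xi^{-d_0}(1+\xi)^{-d_1}q$ with $q$ a polynomial of degree at most $|D|$. Hence $\dim\mathcal L(D)=|D|+1$ when $|D|\ge-1$.

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. Since $\mathcal L(D)\cap\mathcal L(D')=\mathcal L(D\wedge D')$, counting dimensions gives
$$\mathcal L(D)+\mathcal L(D')=\mathcal L(D\vee D')\quad\text{if }|D\wedge D'|\ge-1. \tag{10}$$
We have $P=\mathcal L(0,0,2)$. Multiplication by $\alpha$ adds $(-1,-1,2)$ to $D$, and multiplication by $\beta$ adds $(1,2,-3)$.

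Take a word of length $n$ in $\alpha,\beta$, with partial products $c_0=1,c_1,\dots,c_n$. Composing generators shows that $S$ contains $(c_n,b)$ for every $b$ in
$$A=c_0P+\dots+c_{n-1}P .$$
Write $c_iP=\mathcal L(D_i)$. Then $|D_i\wedge D_{i+1}|\ge-1$, so (10) gives inductively $A=\mathcal L(D_0\vee\dots\vee D_{n-1})$.

Now let the word be $\alpha^k\beta^{3k}v\beta^{3k}\alpha^k$, where $k\ge1$ and $v$ is any word. Among the $c_i$ with $i<n$ are $\alpha^k$ and $\alpha^k\beta^{3k}$. Their triples are $(-k,-k,2+2k)$ and $(2k,5k,2-7k)$, so $A\supset\mathcal L(k,k,k)$.

Among the quotients $c_i/c_n$ are $\alpha^{-k}$ and $\alpha^{-k}\beta^{-3k}$. Their triples are $(k,k,2-2k)$ and $(-2k,-5k,2+7k)$, so also $c_n^{-1}A\supset\mathcal L(k,k,k)$.

Consequently $S$ contains $(c,b)$ and $(c,cb)$ whenever $b\in\mathcal L(k,k,k)$ and $c=\alpha^i\beta^j$ with $i\ge2k$ and $j\ge6k$. Let $(a,b)\in G$, and put $u_l=(\alpha^l\beta^l,0)$ and $c=a\alpha^l\beta^l$. Then
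$$(a,b)u_l=(c,b),\qquad u_l(a,b)=(c,c\,a^{-1}b).$$
Since $R=\bigcup_k\mathcal L(k,k,k)$, both products lie in $S$ for all large $l$. By Lemma 2.4, $S$ is amenable. □

### 4.2. The shrinking projection method

Let a countable semigroup $S$ be represented by relatively nonexpansive mappings on a nonempty bounded closed convex subset $C$ of a Hilbert space $H$. Let $\{s_n\}$ list each element of $S$ infinitely often, and let $0\le\alpha_n\le\bar\alpha<1$. Write $P_K$ for the metric projection onto $K$.

Without its equilibrium and variational inequality steps, the scheme of [17] takes the form introduced in [20]:
$$\begin{cases}x_0\in H,\quad C_1=C,\quad x_n=P_{C_n}x_0,\\ y_n=\alpha_nx_n+(1-\alpha_n)T_{s_n}x_n,\\ C_{n+1}=\{z\in C_n:\|z-y_n\|\le\|z-x_n\|\},\quad n\ge1.\end{cases} \tag{11}$$

**Theorem 4.3.** *Let $G$ be a finitely generated solvable group.*

(i) *If $G$ has polynomial growth, then for every subsemigroup $S$ and every representation as above, the scheme (11) is well defined and converges strongly to $P_{F(S)}x_0$.*

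(ii) *Otherwise, some amenable subsemigroup has a representation on $B$ by continuous relatively nonexpansive mappings for which every run of (11) reaches an empty set $C_n$.*

*Proof.* We use the standard argument of [20]. By (R2), $F(S)\subset C_n$ as long as the scheme is defined.

Suppose that no $C_n$ is empty. For $k\ge n$,
$$\|x_k-x_n\|^2\le\|x_k-x_0\|^2-\|x_n-x_0\|^2 .$$
Since $C$ is bounded, $x_n$ converges to some $q$. From $x_{n+1}\in C_{n+1}$ we get
$$(1-\bar\alpha)\|T_{s_n}x_n-x_n\|\le\|y_n-x_n\|\le2\|x_{n+1}-x_n\|\to0 .$$
By (R3), $q\in F(S)$. Since $F(S)\subset C_n$ for all $n$, it follows that $q=P_{F(S)}x_0$.

Thus the scheme converges when $F(S)\ne\emptyset$ and reaches an empty set otherwise. Apply Theorem 3.3. □

### 4.3. Strongly relatively nonexpansive mappings

In the counterexamples, $T_s$ moves each $e_x$ with $x\ne p_s$ without bringing it closer to $F(T_s)$. Reich's condition [18] excludes this behaviour. A relatively nonexpansive mapping $T$ is *strongly relatively nonexpansive* if $\phi(Tx_n,x_n)\to0$ whenever $\{x_n\}$ is bounded, $p\in F(T)$ and $\phi(p,x_n)-\phi(p,Tx_n)\to0$. Under this condition amenability suffices, also outside Hilbert spaces.

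We use two known facts about a uniformly convex smooth space. Fixed point sets of relatively nonexpansive mappings are closed and convex [14]. For bounded sequences, $\phi(y_n,x_n)\to0$ implies $\|y_n-x_n\|\to0$ [10]. For background on weak compactness arguments of the following kind, see [7, 9].

**Theorem 4.4.** *Let a left amenable semigroup $S$ be represented on a nonempty bounded closed convex subset $C$ of a uniformly convex smooth Banach space. If $T_s$ is strongly relatively nonexpansive for all $s$ in a generating set of $S$, then $F(S)\ne\emptyset$.*

*Proof.* By weak compactness, it suffices to find a common fixed point of finitely many generators $s_1,\dots,s_k$. Choose $p_i\in F(T_{s_i})$ and $x\in C$, and put
$$f(t)=\sum_{i=1}^k\big(\phi(p_i,T_tx)-\phi(p_i,T_{s_it}x)\big)\qquad(t\in S).$$
Every summand is bounded and nonnegative, and a left invariant mean vanishes on $f$. Hence $f(t_n)\to0$ for some sequence $\{t_n\}$ in $S$.

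Put $x_n=T_{t_n}x$. Then $\|T_{s_i}x_n-x_n\|\to0$ for each $i$. By (R3), any weak subsequential limit of $\{x_n\}$ is fixed by $T_{s_1},\dots,T_{s_k}$. □
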